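# Minimal Implementation of Finite-State Automata in Recurrent Neural Networks Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles showed that every deterministic finite-state automaton (DFA) with $n$ states can be implemented in a second-order recurrent neural network (SORNN) with $n+1$ sigmoidal neurons. They conjectured that finding a smallest such network is NP-complete. We prove that no algorithm finds one: it is undecidable whether the language of a given DFA is recognized by a SORNN with *two* neurons. This holds over a fixed alphabet, for real or rational weights, and whether or not the network must tolerate weight perturbation. The proof also shows that it is undecidable whether a given regular language is recognized by a three-state probabilistic automaton. For hard-limiting neurons with one binary code per DFA state, we prove that the conjecture is true.

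## 1 INTRODUCTION

A recurrent network can represent a DFA by devoting one neuron to each state [16], but far fewer neurons often suffice. In their study of fault-tolerance, Omlin and Giles asked how dense the representation of a *given* DFA can be. They conjectured that constructing a SORNN of minimal size is NP-complete [15, Conjecture 9.1].

Earlier work bounds the network size in the worst case [1, 8], or in terms of an equivalent nondeterministic automaton [4]. Finding a smallest nondeterministic automaton for a given DFA is PSPACE-complete [10]. Minimizing a probabilistic automaton while preserving all its acceptance probabilities is in PSPACE [11]. Fitting a sigmoidal feedforward network to a finite sample reduces to the existential theory of the reals with exponentiation [7], which is decidable if Schanuel's conjecture holds [12].

The closest undecidability results start from a powerful machine. Chen et al. [5] prove that minimization is undecidable when the input is a ReLU network, which may simulate a Turing machine. Likewise, the results of [3, 17] concern a given probabilistic automaton.

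We show that minimization is undecidable when the input is merely a DFA. There is even one fixed regular language for which the problem is undecidable among the languages that differ from it in a single string. One consequence is that the precision needed by minimal fault-tolerant networks has no computable bound.

The idea is as follows. A DFA can demand that certain sets of network states be linearly separable. Finitely many such demands encode polynomial inequalities over the reals. This is the method of Mnëv [14] and Shor [18], which also underlies the hardness of sign rank [2]. A loop in the DFA makes a demand on an infinite orbit, and we use this to force real unknowns to be close to integers. Hilbert's tenth problem then gives undecidability. Two difficulties remain. A network must not be able to evade the demands by using its nonlinearity, and the DFA must have a size independent of the unknown integers.

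Section 2 defines the models. Sections 3 and 4 develop the geometry, and sections 5 and 6 prove the two directions of the reduction. The main theorems follow in section 7. Section 8 treats binary encodings, and section 9 gives a summary and open problems.

## 2 AUTOMATA AND NETWORKS

We use the network model of [15]. A SORNN with $N$ neurons has a state $S=(S_0,\dots,S_{N-1})$, an initial state in $[0,1]^N$, a bias vector $b$, and a real weight matrix $W_a$ for each input symbol $a$. Reading $a$ changes the state by

$$S\mapsto h(b+W_aS),\qquad h(x)=\frac1{1+e^{-x}},\tag{1}$$

with $h$ applied to each coordinate. A string is accepted if $S_0>1/2$ after it has been read.

A network is *robust* if all sufficiently small changes of its weights and biases preserve its language. Such a network tolerates sufficiently small weight perturbation faults in the sense of [15], and its parameters can be taken rational.

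A *probabilistic automaton* has an initial distribution, a stochastic matrix for each symbol, a set of final states and a cutpoint. It accepts a string if the probability of ending in a final state exceeds the cutpoint. The cutpoint is *isolated* if these probabilities are bounded away from it.

Our lower bound applies to the following larger class.

**Definition 2.1** *A planar acceptor is a three-state probabilistic automaton or a two-neuron SORNN. In the latter case we also allow the bias to depend on the symbol, and we allow the verdict to be given by a third neuron that has no outgoing weights.*

A planar acceptor has a state $S(w)\in\mathbb R^2$ after each string $w$. Each symbol acts by an affine map, followed in the network case by $h$. For each symbol $a$ there is an affine function $R_a$ such that

$$wa\text{ is accepted}\iff R_a(S(w))>0.\tag{2}$$

We use the Davis–Putnam–Robinson–Matiyasevich theorem [13] in the following form. There is an integer polynomial $P(t_1,\dots,t_k)$ such that the recursively enumerable set

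$$\mathcal K=\{e\ge1: P(e,t_2,\dots,t_k)=0\text{ for some positive integers }t_2,\dots,t_k\}$$

is undecidable. We fix $P$. Every constant chosen below is a fixed part of the reduction, so none of them has to be computed.

## 3 A PLANAR SYSTEM THAT TESTS FOR INTEGERS

### 3.1 Sites and Contractions

There are $2k$ *sites*. Variable $i$ owns the site $j=2i-1$, with sign $\sigma_j=1$, and the site $j=2i$, with sign $\sigma_j=-1$. Site $j$ has local coordinates in the $(x,y)$-plane,

$$X_j=x-6j,\qquad Y_j=y-12jx+36j^2 .$$

We write $[X,Y]_j$ for the point with these local coordinates. Since $Y_l=Y_j+12(j-l)X_j+36(j-l)^2$, we have

$$|X_j|\le2\ \Longrightarrow\ Y_l\ge Y_j+12\qquad(l\ne j).\tag{3}$$

For small $\varepsilon\ge0$, define the affine maps

$$\tau_j[X,Y]_j=[\lambda_jX,\ \lambda^2Y]_j,\qquad\lambda_j=\lambda(1+\sigma_j\varepsilon^3).\tag{4}$$

Let $\bar\tau_j$ denote $\tau_j$ at $\varepsilon=0$. For a sequence $w$ of sites, $\tau_w$ applies the corresponding maps in order.

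Let $H=200k^2$, and let $\mathcal B$ be the closed disc of radius $2H$ about the origin. Fix a rational $0<\lambda\le1/16$ so small that, for all small $\varepsilon$, each $\tau_j$ has Lipschitz constant at most $1/(4k)$ and maps $\mathcal B$ into the cell

$$Z_j=\{|X_j|\le1/4,\ |Y_j|\le1/4\}.$$

The compact set $\Lambda=\bigcap_d\bigcup_{|w|=d}\bar\tau_w(\mathcal B)$ is nonempty and is mapped into itself by every $\bar\tau_j$.

**Lemma 3.1** *The set $\Lambda$ has measure zero. For $z\notin\Lambda$, the union of the lines through $z$ that meet $\Lambda$ is closed and has measure zero.*

Proof: For every $d$, the set $\Lambda$ is covered by $(2k)^d$ discs of radius $2H(4k)^{-d}$. The sum of these radii tends to zero. Hence $\Lambda$ has measure zero, and so does the compact set of directions in which it is seen from $z$. ∎

Consider the $2k$ triangles with vertices $[-1,0]_j$, $[1,0]_j$, $[-1,1]_j$. Fix a closed square $\Omega$ in the interior of the first. By (3), every $Y_j$ is positive on $\Omega$, so $\bar\tau_j(\Omega)$ lies in the interior of the $j$th triangle. Fix a compact convex set $\Delta$ in the interior of the convex hull of the triangles, such that the interior of $\Delta$ contains $\Omega$ and all $\bar\tau_j(\Omega)$.

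### 3.2 Rigidity of the Network Dynamics

We show that an acceptor which imitates the maps $\tau_j$ on a finite set imitates them on all of $\mathcal B$. It is essential that the constants do not depend on the weights.

Let $F_1,\dots,F_{2k}$ be transition maps of a planar acceptor. Let $\psi$ be a projective transformation whose denominator is positive on $\Delta$. In the network case, assume also that $\psi(\Delta)\subset(0,1)^2$. We say that $z$ is *tracked within $\zeta$* if, for every $j$,

$$F_j(\psi(z))=\psi(z')\quad\text{for some $z'$ with }|z'-\tau_jz|\le\zeta.$$

**Lemma 3.2** *There are constants $\delta,\zeta_0,C>0$, independent of the acceptor and of $\psi$, with the following property. Let $\varepsilon,\zeta\le\zeta_0$, and suppose that all points of a finite $\delta$-dense subset $G$ of $\Omega$ are tracked within $\zeta$. Then the denominator of $\psi$ is positive on $\mathcal B$, and all points of $\mathcal B$ are tracked within $C\zeta$.*

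Proof: For this proof, move the origin to the center of $\Omega$. Write $\psi=A\circ\pi$, where $A$ is an invertible affine map and

$$\pi(z)=\frac z{1+\xi\cdot z}.$$

Positivity on $\Delta$ confines $\xi$ to a bounded set. On any fixed compact subset of the interior of $\Delta$, an affine function that is positive on $\Delta$ varies by at most a constant factor. Thus $\pi$ is uniformly bi-Lipschitz on such subsets. In particular, $\pi(\Omega)$ is uniformly bounded, contains a fixed disc about the origin, and has $\pi(G)$ as an $O(\delta)$-dense subset.

Put $f_j=A^{-1}F_jA$. Both coordinates of $f_j$ have the form

$$E=q_0+q_1h(\phi_1)+q_2h(\phi_2),\tag{5}$$

where the $q$'s are polynomials of degree at most two and the $\phi$'s are affine. For a network, the $\phi$'s are the net inputs of the two neurons. For a probabilistic automaton we take them to be zero.

*The gradients of the $\phi$'s are bounded.* For $z\in G$, the value $\phi_i(\pi z)$ is $h^{-1}$ of a coordinate of $\psi(z')$. As a function of $z'$, this is the logarithm of a ratio of two affine functions that are positive on $\Delta$. The points $z'$ lie in a fixed compact subset of the interior of $\Delta$. Hence $\phi_i$ has bounded oscillation on $\pi(G)$. For all small $\delta$, this set contains the vertices of a triangle whose area is bounded below. So $|\nabla\phi_i|\le C_1$, with $C_1$ independent of $\delta$.

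*A finite set controls every function (5).* We claim that $\delta$ can be fixed so that, for every $R$ and every function (5) with $|\nabla\phi_i|\le C_1$,

$$\sup_{|v|\le R}|E(v)|\le C_R\max_{\pi(G)}|E|.\tag{6}$$

Multiply $E$ by $(1+e^{-\phi_1})(1+e^{-\phi_2})$ and call the product $\tilde E$. The multiplier varies by a bounded factor on each fixed disc, so it suffices to prove (6) for $\tilde E$.

The function $\tilde E$ is a sum of four quadratic polynomials times exponentials. Along any line parametrized by arc length, it therefore solves a monic linear differential equation of order 12 with bounded constant coefficients. For such solutions, the supremum on a fixed interval bounds, up to a constant, the function and its derivative on any other fixed interval. Indeed, after normalizing the initial data to a unit vector, the coefficients and the data range over a compact set, and no nonzero solution vanishes on an interval.

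Let $m=\sup_{\pi(\Omega)}|\tilde E|$. Using lines through the origin, we get $|\tilde E|=O_R(m)$ on the disc of radius $R$. Using arbitrary lines, we then get $|\nabla\tilde E|=O(m)$ on a disc containing $\pi(\Omega)$. Thus $m\le\max_{\pi(G)}|\tilde E|+O(\delta)m$. This proves (6) for a small fixed $\delta$.

*The map $\pi$ is close to the identity.* Write $\pi\tau_j\pi^{-1}=n_j/d_j$, reading the affine numerator and denominator from the product of the three $3\times3$ matrices. This product ranges over a compact set of invertible matrices, so $|(n_j(v),d_j(v))|$ is bounded below.

On $\pi(G)$ we have $f_j=O(1)$ and $d_jf_j-n_j=O(\zeta)$. The coordinates of both have the form (5). By (6),

$$f_j=O_R(1),\qquad d_jf_j-n_j=O_R(\zeta)\qquad\text{on }|v|\le R.\tag{7}$$

Consequently $|d_j|\ge c_R>0$ on that disc once $\zeta$ is small enough in terms of $R$.

Suppose that $\xi\to\xi^*\ne0$ along a sequence of instances with $\varepsilon,\zeta\to0$. The limit of $d_j$ is an affine function without zeros, hence a constant. This means that every $\bar\tau_j$ preserves the line $1+\xi^*\cdot z=0$. But the only lines preserved by $\bar\tau_j$ are $X_j=0$ and $Y_j=0$, and sites 1 and 2 share no such line.

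Thus $\xi$ is as small as we wish when $\zeta_0$ is small. Then $1+\xi\cdot z$ is close to 1 on $\mathcal B$, and $d_j$ is close to 1 on $\pi(\mathcal B)$. Equation (7) gives $f_j(\pi z)=\pi(\tau_jz)+O(\zeta)$ on $\mathcal B$. Applying $\pi^{-1}$ finishes the proof. ∎

### 3.3 Parameters, Probes and Marked Points

Let $\varepsilon_0>0$ be a sufficiently small rational constant. Real parameters $\varepsilon,u_1,\dots,u_k,s_1,\dots,s_k$ are *legal* if

$$0<\varepsilon<\varepsilon_0,\qquad\varepsilon<u_i<\tfrac12,\qquad\varepsilon s_i^2<1,\qquad P(s_1,\dots,s_k)^2<\tfrac14 .$$

The intended values are $s_i=t_i$ and $u_i=\lambda^{t_i}$ for an integer zero $(t_1,\dots,t_k)$ of $P$.

A *probe* is an affine function $\ell(X)=\ell_1X-\ell_0$ attached to a site. Writing $u,s$ for the parameters of the variable that owns the site, we use the following probes:

- a *chord* at each odd site: $\ell(X)=(\alpha+\beta)X-\alpha\beta$, where $\alpha=(1+\varepsilon^2)u$ and $\beta=(1-\varepsilon^2)u/\lambda$;
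- a *tangent* at each site $j$: $\ell(X)=2uX-u^2\bigl(1+2\varepsilon^3(\sigma_js+\varepsilon)\bigr)$;
- one *pin*, at site 1: $\ell(X)=2uX-\frac{15}{16}u^2$.

The DFA will demand that the orbit of $[1,\varepsilon]_j$ under $\tau_j$ stay above the lines $Y_j=\varepsilon\ell(X_j)$. The chord then forces $u$ to be close to some $\lambda^t$, and the two tangents force $s$ to be close to $t$. The pin is allowed one violation, and the time of that violation determines $t_1$.

By Lemma 3.1, we can fix a finite set $G$ of rational interior points of $\Omega$, $\delta/2$-dense in $\Omega$, such that $G$ and all $\bar\tau_j(G)$ avoid $\Lambda$. The *marked points* and their ideal positions are:

- the seed $[1,\varepsilon]_j$ and the anchor $T_j=[-1,1]_j$ of each site;
- the points $A_\ell=[-2,\varepsilon\ell(-2)]_j$ and $B_\ell=[-1,\varepsilon\ell(-1)]_j$, for each probe $\ell$ at site $j$;
- the grid points $z\in G$ and their images $\tau_jz$;
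- the parameter points $(\varepsilon,1)$, $(\varepsilon u_i,1)$ and $(\varepsilon s_i,1)$.

**Definition 3.1** *A placement of the marked points is good if the $x$-coordinates of its parameter points define legal parameters, and every marked point is at distance less than $\varepsilon^7$ from its ideal position.*

After clearing powers of $\varepsilon$, this is a finite system of strict polynomial inequalities with rational coefficients.

As $\varepsilon\to0$, good placements converge uniformly to one *limit placement*. Its points avoid $\Lambda$ and, like all cells $Z_j$, lie below $y=H-1$. For small $\varepsilon_0$, every good placement has $\Delta$ in its convex hull, and its grid points form a $\delta$-dense subset of $\Omega$.

## 4 ENFORCING A GOOD PLACEMENT

A *sign table* is a finite array in which some entries are $+$ or $-$. A *realization* assigns a point of the plane to each row and an affine function to each column, so that every prescribed sign holds strictly.

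The next lemma uses von Staudt's ruler arithmetic and the replacement of incidences by strict inequalities, as in [14, 18]. We give a proof because we need to control where the auxiliary points and lines lie. Let $\mathcal W=[-3,3]\times[H-1,H+1]$.

**Lemma 4.1** *For small $\varepsilon_0$, there are a constant $\gamma>0$ and a sign table, whose rows include the marked points, such that:*

*(a) In every realization, the marked rows are the image of a good placement under a projective transformation whose denominator is positive on that placement.*

*(b) Every good placement extends to a realization in which all other points lie in $\mathcal W$ and the zero line of every column is at distance more than $\gamma$ from $\Lambda$.*

Proof: *Removing incidences.* Consider a sequence of objects, each a point or a line, where a line is given by an affine function. Each object is required to be incident with at most two earlier objects of the other kind, its *parents*. Some other point–line pairs have prescribed strict signs. We call a solution of these requirements a *drawing*.

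Replace an object with $r$ parents by $2^r$ copies, one for each vector of $r$ signs. Require each copy to have those signs against all copies of the respective parents. Impose each originally prescribed sign on all pairs of copies. This gives a sign table.

A realization of the table yields a drawing. Proceed through the sequence and choose each object in the convex hull of its copies. Against the parents already chosen, the copies take all $2^r$ sign vectors, so some convex combination is incident with all the parents. Prescribed signs survive convex combinations.

Conversely, take a drawing in which the two parents of a point always cross and the two parents of a line are always distinct. Proceed backwards through the sequence. Replace each object by copies so close to it that the signs obtained so far are preserved. This yields a realization arbitrarily close to the drawing.

In both directions, objects without parents do not move. It therefore suffices to prove the lemma for drawings.

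*The frame.* The points without parents are the marked points and five points $O,D,C_1,C_2,U$. In the intended drawing,

$$O=(-2,H),\qquad D=(2,H),\qquad U=(2,H-\kappa),$$

with $\kappa>0$ small. The points $C_1$ and $C_2$ are fixed rational points close to $(-1,H)$ and $(1,H)$, with $C_1$ above and $C_2$ below the line $y=H$. By Lemma 3.1, we can choose them so that no line joining one of them to a point of the limit placement meets $\Lambda$.

Draw the lines $OD$, $C_1C_2$ and $UD$. Add the point $I=OD\cap C_1C_2$, and a point $V$ on $UD$, intended to be $(2,H+\kappa)$. We prescribe that:

- $OD$ is positive at $C_1,V$ and negative at $C_2,U$;
- $C_1C_2$ is positive at $O$ and at all marked points, and negative at $D$;
- $UD$ is positive at $O$ and at all points constructed on $OD$.

In any drawing, $O,D,C_1,C_2$ are then in general position. Let $\psi$ be the projective transformation that takes their intended positions to their actual ones. Identify points of $OD$ with numbers by the projective coordinate in which $O,I,D$ are $0,1,\infty$.

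*Measurement.* Join each marked point to $C_1$ and to $C_2$, requiring each line to be positive at the other $C$. Intersect both lines with $OD$. This gives two finite numbers.

Since the marked point is not on $C_1C_2$, these numbers determine it. Homogeneous coordinates of its preimage under $\psi$ are fixed rational polynomials in the two numbers. Hence the statement that the preimages are finite and form a good placement is a finite system of inequalities $f_1<f_2$ in the measured numbers. We may take $f_1,f_2$ to be nonzero polynomials with nonnegative integer coefficients.

*Arithmetic.* Use projective coordinates in which $O=(0,0)$, $I=(1,1)$, and $U,V$ are the infinite points of the horizontal and vertical axes. The number $r$ is the point $(r,r)$. Joining a finite point to $U$, $V$ or $D$ draws a horizontal line, a vertical line or a line of slope one.

To add $r$ and $s$, construct $(0,s)$ and intersect the line of slope one through it with the vertical through $r$. To multiply them, construct $(1,s)$, join it to $O$, and intersect with the same vertical. In both cases, return to $OD$ horizontally. Require each of these lines to be positive at one of $U,V$ that it does not contain, so that its function is nonzero. All these joins and intersections are nondegenerate for all real $r,s$.

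Require the line $OV$ to be positive at $I$ and at every measured number. For each inequality $f_1<f_2$, construct both sides, and require a vertical line through $f_1$ to be negative at $O$ and positive at $f_2$.

The function of a vertical line through $r$, divided by the function of $UD$, is a constant multiple of the abscissa minus $r$. So these requirements say exactly that the measured numbers are positive and that all the inequalities hold.

Thus, in every drawing, the preimages of the marked points form a good placement. The actual function of $C_1C_2$, composed with $\psi$, is a constant times the intended function divided by the denominator of $\psi$. Both functions are positive at the respective marked points. Hence the denominator has constant sign on the placement, and we may take it positive. This proves (a).

*Location.* Given a good placement, make the intended drawing. The measured numbers lie near $(\pm1,H)$, between $O$ and $D$, so they are positive. All points used in the arithmetic therefore lie in the triangle $OUV$, inside $\mathcal W$.

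The lines $OD$, $UD$ and $C_1C_2$ are at a fixed positive distance from $\Lambda$. For small $\varepsilon_0$, so are the measurement lines. No other line is vertical in the $(x,y)$-plane. Decreasing $\kappa$ compresses the arithmetic part of the drawing towards $y=H$ and leaves the numbers where they are. For small $\kappa$, which may depend on the placement, all these remaining lines are at distance more than $1/2$ from $\Lambda$. This proves (b). ∎

## 5 FROM NETWORKS TO INTEGER SOLUTIONS

The alphabet $\Sigma$ has three kinds of symbols:

- a *step* symbol $a_j$ for each site;
- a *load* symbol for each row of the table, except the images of grid points;
- a *test* symbol for each column and each probe.

We identify strings of step symbols with sequences of sites. The *name* of a row is its load symbol. The name of an image $\tau_jz$ is the load symbol of $z$ followed by $a_j$. We write $p_j$ for the name of the seed of site $j$.

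A test symbol $g$ *separates* two sets of strings $\mathcal X,\mathcal Y$ in a language $L$ if one of $\mathcal Xg,\mathcal Yg$ is contained in $L$ and the other is disjoint from $L$.

**Definition 5.1** *Let $e\in\{1,2,\dots,\infty\}$. A language over $\Sigma$ is $e$-admissible if:*

*(1) The symbol of each column separates the names of its $+$ rows from the names of its $-$ rows.*

*(2) The symbol of each probe $\ell$ at site $j$ separates the name of $B_\ell$ from the set consisting of the names of $A_\ell,T_j$ and the strings $p_ja_j^t$, $t\ge0$. For the pin, the string with $t=e$ is omitted.*

These are inclusions between regular languages, so admissibility is decidable for a given DFA.

**Lemma 5.1** *If $e$ is finite and a planar acceptor recognizes an $e$-admissible language, then $e\in\mathcal K$.*

Proof: By (2) and condition (1), the states reached by the names realize the sign table. For each column $g$ we use $R_g$ or $-R_g$, shifted slightly to make its finitely many signs strict. Lemma 4.1(a) gives a transformation $\psi$, a good placement and legal parameters. The implied constants in this proof depend neither on the acceptor nor on these parameters or $\varepsilon_0$.

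The denominator of $\psi$ is positive on the convex hull of the placement, which contains $\Delta$. In the network case $\psi$ maps this hull into $(0,1)^2$, since states reached by nonempty strings lie there. The grid points are tracked within $2\varepsilon^7$, so Lemma 3.2 applies. Because $\tau_j$ is a contraction, the errors sum geometrically:

$$S(p_ja_j^t)=\psi(z_t),\qquad z_t=[\lambda_j^t,\ \varepsilon\lambda^{2t}]_j+O(\varepsilon^7)\qquad(t\ge0).$$

Let $\ell$ be a probe at site $j$, and let $t$ be a time that is not omitted. Both sides of the partition (2) are convex, and $\psi$ maps triangles in $\mathcal B$ to triangles. Hence $B_\ell$ is not in the triangle with vertices $A_\ell,T_j,z_t$.

In the coordinates $(X_j,\ Y_j-\varepsilon\ell(X_j))$, the points $A_\ell,B_\ell,T_j$ are within $O(\varepsilon^7)$ of $(-2,0),(-1,0),(-1,1)$. The first coordinate of $z_t$ is within $O(\varepsilon^7)$ of $[0,1]$. If its second coordinate were below $-C'\varepsilon^7$ for a large constant $C'$, the side $A_\ell z_t$ would pass under $B_\ell$, and the triangle would contain $B_\ell$. Dividing by $\varepsilon$, we obtain

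$$\lambda^{2t}-\ell(\lambda_j^t)\ge-O(\varepsilon^6).\tag{8}$$

Fix a variable $i$ and write $u=u_i$, $s=s_i$. Let $t=t_i$ be the integer for which $r=\lambda^t$ satisfies

$$(1-2\varepsilon^2)u\le r<(1-2\varepsilon^2)u/\lambda .$$

Since $\varepsilon<u<1/2$, we have $0\le t\le\log(2/\varepsilon)$. Moreover $\lambda_j^t=r\bigl(1+\sigma_jt\varepsilon^3+O(t^2\varepsilon^6)\bigr)$.

For the chord, the left side of (8) is

$$(r-\alpha)(r-\beta)+O(u^2t\varepsilon^3).$$

Suppose that $r>(1+2\varepsilon^2)u$. Then $r-\alpha$ and $\beta-r$ are both at least $\varepsilon^2u$, and their sum is at least $2u$. The displayed quantity is then at most $-\varepsilon^2u^2/2\le-\varepsilon^4/2$, contrary to (8). Thus $r=u(1+O(\varepsilon^2))$, and in particular $t\ge1$.

For the tangent at either site of the variable, the left side of (8) is

$$(r-u)^2-2u(\lambda_j^t-r)+2u^2\varepsilon^3(\sigma_js+\varepsilon)=2u^2\varepsilon^3\bigl(\sigma_j(s-t)+O(\varepsilon)\bigr).$$

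Both signs $\sigma_j$ occur and $u>\varepsilon$. Hence $s_i=t_i+O(\varepsilon)$. It follows that

$$|P(t_1,\dots,t_k)|<\tfrac12+O\bigl(\varepsilon\log^{\deg P}(2/\varepsilon)\bigr)<1$$

for small $\varepsilon_0$. So this integer is zero.

Finally, for the pin at time $t_1$, the left side of (8) is $-u_1^2/16+O(u_1^2\varepsilon^2)$, which violates (8). Thus $t_1$ is the omitted time $e$. ∎

## 6 FROM INTEGER SOLUTIONS TO NETWORKS

Let $P(t_1,\dots,t_k)=0$ with positive integers $t_i$ and $t_1=e$. Set $u_i=\lambda^{t_i}$ and $s_i=t_i$. In this section, implied constants may depend on the solution, and $\varepsilon$ is chosen small enough in terms of it.

### 6.1 The Tests Need Only Bounded Memory

Put the marked points at their ideal positions, but raise each $A_\ell$ and lower each $B_\ell$ by $\varepsilon^8$. Extend this good placement by Lemma 4.1(b). Let $\Pi$ consist of the points of all rows and the point $z^*=(0,H+2)$.

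Each test symbol now has an affine function, which we denote by the same letter. For a column it is given by the realization. For a probe $\ell$ at site $j$ it is $g_\ell=Y_j-\varepsilon\ell(X_j)$. This function is positive at $A_\ell$ and $T_j$ and negative at $B_\ell$.

We consider all values $g(\tau_wz)$, where $g$ is a test, $z\in\Pi$, and $w$ is a string of step symbols. The *exceptional value* is the one in which $g$ is the pin, $z$ is the seed of site 1, and $w=a_1^e$.

**Lemma 6.1** *There is a constant $d$, independent of $e$ and of the solution, such that the following hold after a slight perturbation of the test functions.*

*(a) All values $g(\tau_wz)$ are bounded away from zero.*

*(b) The exceptional value is negative. Apart from it, each probe at site $j$ is positive on the whole $\tau_j$-orbit of the seed of site $j$.*

*(c) Apart from the exceptional value, the sign of $g(\tau_wz)$ for $|w|\ge d$ depends only on $g$ and the last $d$ symbols of $w$.*

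Proof: Fix $o\in\Lambda$. If $w'$ consists of the last $d$ symbols of $w$, then $\tau_wz$ is within $4H\cdot4^{-d}+O(\varepsilon^3)$ of $\bar\tau_{w'}o\in\Lambda$. Choose $d\ge2$ with $4H\cdot4^{-d}<\gamma/4$. By Lemma 4.1(b), statements (a) and (c) hold for the columns when $|w|\ge d$.

Now let $\ell$ be a probe at site $j$. Remove the final run of symbols $a_j$ from $w$. This writes $\tau_wz$ as $\tau_j^t[X,Y]_j$, where $[X,Y]_j$ is either $z$ itself or a point of another cell $Z_l$. Put $r=\lambda^t$. We have $\lambda_j^t=r+O(\varepsilon^3)$ uniformly in $t$. As $\varepsilon\to0$, the pair $(\ell_1/u,\ \ell_0/u^2)$ tends to $(1+1/\lambda,\ 1/\lambda)$, $(2,1)$ or $(2,15/16)$. There are three cases.

*Case 1: the starting point is neither the seed nor an $A$ or $B$ point of site $j$.* Then $Y\ge c_0$ for a constant $c_0>0$. For cells and points of other sites this follows from (3). For the anchor, the grid points and their images, the parameter points, $\mathcal W$ and $z^*$, it follows from their positions. Thus, for all $t\ge0$,

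$$g_\ell(\tau_wz)\ge c_0r^2-O(\varepsilon)r-O(\varepsilon^4)+\varepsilon\ell_0\ge\varepsilon\ell_0-O(\varepsilon^2)\ge\varepsilon\ell_0/2 .$$

*Case 2: the starting point is an $A$ or $B$ point of some probe at site $j$.* Here $X<0$, and the limits above give $Y\ge-(2\varepsilon/\lambda)(\ell_1|X|+\ell_0)$. For $t\ge2$,

$$g_\ell(\tau_wz)/\varepsilon\ge-2\lambda^{2t-1}(\ell_1|X|+\ell_0)+(\lambda/2)^t\ell_1|X|+\ell_0\ge\ell_0/2 .$$

*Case 3: the starting point is the seed of site $j$.* Then $g_\ell(\tau_wz)/\varepsilon=r^2-\ell(r)+O(\varepsilon^3)$.

- For the chord, $r\notin(u,u/\lambda)$. So $(r-\alpha)(r-\beta)$ is at least a positive constant times $\varepsilon^2$.
- For the tangent and the pin with $r\ne u$, we have $|r-u|\ge15u/16$. The value is at least $u^2/2$.
- For the tangent with $r=u$, direct substitution gives $2u^2\varepsilon^4+O(\varepsilon^6)>0$.
- For the pin with $r=u$, we get $-u^2/16+O(\varepsilon^3)<0$. This is the exceptional value.

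This proves (b) and (c), and it proves (a) for all but finitely many values. All the points lie in $\mathcal B$. A small generic perturbation of the test functions therefore makes the remaining values nonzero and preserves all signs already established. ∎

We choose the perturbation so that the coefficients of $x$ and $y$ in every test function are also nonzero.

### 6.2 Network Construction

Let $w_e$ be the string $p_1a_1^e$ followed by the test symbol of the pin. We write $\triangle$ for symmetric difference.

**Lemma 6.2** *There is a constant $n_0$ with the following property. For each $e\in\mathcal K$, there is an $\infty$-admissible language $L$, recognized by a DFA with at most $n_0$ states, such that $L\triangle\{w_e\}$ is recognized by a robust two-neuron SORNN of the form (1) with initial state $(0,1)$.*

Proof: We place the planar system in a small neighborhood of $c=(1/3,1/6)$. Strings of the wrong form are sent to the *trap* $\mathcal T=[0,1]\times[3/4,1]$.

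Let $\omega(S)=S_1-S_0/2$, which is at least $1/4$ on $\mathcal T$. Define

$$\Gamma(x,y)=yc+(0,\theta x),\qquad\psi(z)=c+\rho\,\Gamma z .$$

Then $\Gamma^{-1}S=(\omega(S)/\theta,\ 3S_0)$. We first choose $\theta>0$ small, and then $\rho>0$ small in terms of $\theta$. Let $J$ be the diagonal Jacobian of $h$ at $h^{-1}(c)$. The bias is

$$b=h^{-1}(c)-\lambda^2J^{-1}c .$$

Its first coordinate $b_0$ is negative.

*Step symbols.* Write $\tau_jz=M_jz+v_j$, where

$$M_j(x,y)=\bigl(\lambda_jx,\ \lambda^2y+12j(\lambda_j-\lambda^2)x\bigr).$$

All $M_j$ have the eigenvector $(0,1)=\Gamma^{-1}c$ with eigenvalue $\lambda^2$. This is what allows a common bias. Set

$$W_{a_j}S=J^{-1}\Gamma\bigl(M_j\Gamma^{-1}S+3\rho S_0v_j\bigr).$$

For $z\in\mathcal B$, the net input at $\psi(z)$ is $h^{-1}(c)+\rho J^{-1}\Gamma\tau_jz+O(\rho^2)$. So the next state is $\psi(\tau_jz+O(\rho))$. By contraction, the error in $z$ remains $O(\rho)$ after any number of steps.

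On $\mathcal T$, the net input is $12j(\lambda_j-\lambda^2)\theta^{-1}\omega(S)J^{-1}c$ plus a term bounded independently of $\theta$ and $\rho$. For small $\theta$, both outputs exceed $7/8$.

*Test symbols.* For $g=g_1x+g_2y+g_3$, let $\nu=b_0/(\rho g_3-g_2)$. The first row of $W_g$ is the linear form

$$\nu\bigl(g_1\omega(S)/\theta+3g_2S_0\bigr).$$

At $\psi(z)$, the net input of the response neuron is exactly $\nu\rho\,g(z)$. On $\mathcal T$, it has the sign of $\nu g_1$ when $\theta$ is small. The second row is $(0,M)$, with $M$ so large that $S_1\ge1/8$ gives a new $S_1>7/8$. Every test thus ends in the trap.

*Load symbols.* By compactness, there is $0<m_0\le1/4$ such that every step or test symbol, applied anywhere in $[0,1]^2$, gives $S_0\ge m_0$. For the load symbol of a point $z$, let the second column of the matrix be $h^{-1}(\psi(z))-b$. Let the first column be $(M',M')$, with $M'$ so large that $S_0\ge m_0/2$ makes both outputs exceed $7/8$. This symbol takes the initial state to $\psi(z)$. At any later position it leads to the trap.

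*The language.* The empty string is rejected. So is a load symbol followed only by steps, since then $S_0$ is close to $1/3$. By Lemma 6.1(a), for small $\rho$, the load symbol of $z$ followed by steps $w$ and a test $g$ is accepted exactly when $\nu g(\tau_wz)>0$. Every other string ends in the trap, with a verdict that depends only on its last symbol.

All the inequalities used have uniform slack, and the errors along steps are damped by contraction. Hence the network is robust.

Let $L$ be its language with the verdict on $w_e$ reversed. By the sign table and Lemma 6.1(b), $L$ is $\infty$-admissible. By Lemma 6.1(c), a DFA for $L$ needs to remember only the current verdict and, while the input is a load followed by steps, the load symbol and up to $d$ most recent steps. The number of such states is independent of $e$ and of the solution. ∎

## 7 UNDECIDABILITY OF MINIMIZATION

### 7.1 Sigmoidal Networks

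We can now prove the main theorem.

**Theorem 7.1** *There are a regular language $L$ and symbols $p,a,g$ such that it is undecidable, given $e$, whether*

$$L_e=L\,\triangle\,\{pa^eg\}$$

*is recognized by a SORNN with two neurons. More strongly, no algorithm distinguishes the following two cases:*

*(1) $L_e$ is recognized by a robust two-neuron SORNN with rational weights and biases and initial state $(0,1)$.*

*(2) $L_e$ is recognized by no planar acceptor.*

*In particular, the minimal size of a SORNN for a given DFA is not computable.*

Proof: Let $\mathcal F$ be the finite family of $\infty$-admissible languages over $\Sigma$ that have a DFA with at most $n_0$ states. For $L\in\mathcal F$, the language $L\triangle\{w_e\}$ is $e$-admissible.

If $e\notin\mathcal K$, Lemma 5.1 shows that case (2) holds for every $L\in\mathcal F$. If $e\in\mathcal K$, Lemma 6.2 shows that case (1) holds for some $L\in\mathcal F$.

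Suppose every $L\in\mathcal F$ had an algorithm distinguishing the two cases. Running these finitely many algorithms in parallel would decide $\mathcal K$. Hence some $L\in\mathcal F$ has none. ∎

Thus the conjecture of Omlin and Giles is false for sigmoidal networks, without any complexity assumption. The conclusion is unchanged if biases may depend on the symbol. It is also unchanged if the response neuron has no outgoing weights and is counted separately, since in case (1) we can add a copy of $S_0$.

The number two cannot be lowered if Schanuel's conjecture holds. With one neuron, all transition maps are monotone. Such a network recognizes the language of a DFA exactly when the reachable DFA states can be assigned intervals that contain the initial value where appropriate, respect the transitions, and lie on the correct sides of $1/2$. (Take the convex hulls of the values reached.) This is a first-order statement about the reals with exponentiation, and that theory is decidable under Schanuel's conjecture [12].

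The construction also limits the fault-tolerance of minimal networks.

**Corollary 7.1** *Consider two-neuron SORNNs with initial state $(0,1)$. For every computable function $f$ with positive integer values, some DFA over $\Sigma$, with $n$ states say, has a robust network of this kind, but has none whose parameters are at most $f(n)$ in absolute value and tolerate all changes of size at most $1/f(n)$.*

Proof: Suppose this fails for $f$. Given $e$ and $L\in\mathcal F$, construct a DFA for $L\triangle\{w_e\}$, with $n$ states. Divide the box of parameters bounded by $f(n)$ into cubes of side $1/f(n)$. In each cube, search for a rational network and a string that it misclassifies with $S_0\ne1/2$. Such an error can be verified by numerical approximation.

If $e\in\mathcal K$, then for some $L$ one cube contains only correct networks, and its search never ends.

If $e\notin\mathcal K$, every network makes an error. For each string, the final $S_0$ is an analytic function of the parameters that is not identically $1/2$. Hence almost every network has $S_0\ne1/2$ on all strings. An error of such a network persists at nearby rational parameters, so all the searches end.

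Thus the complement of $\mathcal K$ is recursively enumerable, a contradiction. ∎

### 7.2 Probabilistic Automata

**Theorem 7.2** *Over a fixed alphabet, it is undecidable whether the language of a given DFA is recognized by a three-state probabilistic automaton. The same holds if the cutpoint is required to be isolated.*

Proof: Let $e\in\mathcal K$, and take the system of section 6.1. Identify the distributions on three states with the equilateral triangle centered at the origin that has inradius $4H$ and a vertex on the positive $y$-axis. Affine maps of this triangle into itself are exactly the stochastic matrices.

A step symbol acts by $\tau_j$. This preserves the triangle, since $|\tau_jz|\le|z|/4+2H\le4H$ on it. A load symbol acts by the constant map to its point. A test acts by $z\mapsto z^*+(0,\rho g(z))$, with $\rho>0$ small. Start at the point of any row. Let the top vertex be the final state, and let the cutpoint correspond to $y=H+2$.

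Unless the input ends in a test, the state has $y\le H+1$. After a test, the state is within $O(\rho)$ of $z^*$. By Lemma 6.1(a), it then gives the same signs as $z^*$ on later tests, and the cutpoint is isolated.

The language is $e$-admissible. By Lemma 6.1(c), membership of long strings depends only on their last $\max(d,e)+2$ symbols. So the language has a DFA whose size is bounded by a computable function of $e$.

Given any $e$, list the $e$-admissible DFAs within this bound. If $e\in\mathcal K$, one of them has a three-state automaton with isolated cutpoint. If $e\notin\mathcal K$, none has a three-state automaton, by Lemma 5.1. A decision procedure for either problem would therefore decide $\mathcal K$. ∎

## 8 BINARY ENCODINGS

Omlin and Giles also consider replacing the sigmoid by a hard limiter and giving each DFA state one binary code. Let $h(x)$ now be 1 for $x>0$ and 0 otherwise. A *binary encoding of length $N$* gives the DFA states distinct codes in $\{0,1\}^N$, with $S_0$ indicating acceptance, such that some network (1) carries out every transition on these codes.

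Our reduction passes through embeddings of graphs in a hypercube, a known source of NP-complete problems [6].

**Theorem 8.1** *Given a DFA and a number $N$ in unary, it is NP-complete to decide whether the DFA has a binary encoding of length $N$.*

Proof: For membership in NP, guess the codes and find the weights by linear programming.

For hardness, we use the NP-completeness of the Hamiltonian circuit problem for finite induced subgraphs of the square grid [9]. Let such a graph be connected, with $v\ge4$ vertices.

An induced path in a hypercube can be doubled in length by adding two coordinates: traverse it with suffix $00$, pass through $01$, and return with suffix $11$. A product of two such paths is an induced grid. Hence our graph is the subgraph induced by a set $F\subset\{0,1\}^N$ with $N=O(\log v)$. By prefixing the bits $011$, we may assume that $F$ lies in the facet $S_0=0$ and contains neither $\mathbf0$ nor a neighbor of $\mathbf0$.

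The DFA has $2^N$ states: the vertices outside $F$ and new states $f_1,\dots,f_v$. The accepting states are the vertices with $S_0=1$, and the start state is $q_1=(1,0,\dots,0)$. Form a graph on the states from the circuit $f_1\dots f_v$ and the cube edges that avoid $F\cup\{\mathbf0\}$.

The state $\mathbf0$ is a sink. For each state $q$, one symbol sends every state except $\mathbf0$ to $q$. For each edge of the graph, one symbol sends its two ends to $q_1$ and all other states to $\mathbf0$.

Suppose $F$ has a Hamiltonian circuit. Code the $f_i$ along it, and code every other state by itself. Use the bias $-1/2$ throughout. Symbols of the first kind need only rows of zeros and rows of ones. For an edge, the function "$1/2$ minus the Hamming distance to the edge" is affine on the cube and is positive exactly at the two ends. It is negative at $\mathbf0$, so it can be scaled to have constant term $-1/2$. This gives a binary encoding.

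Conversely, a binary encoding of length $N$ is a bijection onto the cube. The cube vertices in an open half-space induce a connected subgraph. So the symbol of an edge forces its two ends to have adjacent codes.

On the accepting states, the encoding is therefore an automorphism of the facet $S_0=1$. After applying a symmetry of the cube, we may assume it is the identity there. Each nonzero state $(0,x)$ outside $F$ must have a code adjacent to $(1,x)$, so it is coded by itself. The circuit $f_1\dots f_v$ therefore lies in $F\cup\{\mathbf0\}$. Since $\mathbf0$ has no neighbor in $F$, it is a Hamiltonian circuit of $F$. ∎

## 9 SUMMARY

The difficulty of finding a smallest implementation of a given DFA depends on whether its internal representation is binary or analog. Table 1 collects the results.

| implementation | question for a given DFA | answer |
|---|---|---|
| hard limiters, one code per state | Do $N$ neurons suffice? | NP-complete |
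| sigmoidal SORNN | Does one neuron suffice? | decidable under Schanuel's conjecture |
| sigmoidal SORNN, robust or not | Do two neurons suffice? | undecidable |
| probabilistic automaton, cutpoint isolated or not | Do three states suffice? | undecidable |

Table 1: **Complexity of Minimal DFA Implementations.**

Our alphabet is fixed but large, and the language in Theorem 7.1 is shown to exist within a finite family without being identified. We do not know whether the minimal network size is computable over a binary alphabet. Theorem 7.1 rules out computing an upper bound that is always less than $3/2$ times the minimal size. Whether some constant-factor approximation is computable remains open.
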